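\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}

\title{An Elementary Proof of Asymptotic Optimality\\ for Weighted Automata Extracted from Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lacroce, Panangaden and Rabusseau approximate a one-letter language model by a weighted finite automaton with $k$ states. They truncate the Hankel matrix of the model and take the best rank-$k$ Hankel approximation of the truncation. Their main theorem bounds the error and states that, under a singular value gap, these approximations converge to the optimal one. Its proof imports the convergence from a continuity theorem of Chui and Li. We give a short direct proof of the whole statement. By the gap and Pythagoras' theorem, all nearly optimal automata decay at a common geometric rate, and dominated convergence then applies.
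\end{abstract}

\section{Introduction}

A small weighted finite automaton (WFA) is cheaper to run and easier to inspect than a neural language model. It is therefore natural to ask for the WFA of a prescribed size that is closest to a given model. Over a one-letter alphabet, with distance measured by the spectral norm of Hankel matrices, a unique closest function exists by the theorem of Adamyan, Arov and Krein (AAK) \citep{AAK}. It depends on infinitely many values of the model, so \citet{LPR} solve the problem for a truncation instead. Their main theorem says that nothing is lost in the limit.

That theorem consists of an error bound and a convergence statement. The bound is a triangle inequality. The difficulty lies in the convergence, since a bounded sequence of Hankel operators, even of rank one, need not have a norm-convergent subsequence: the weight can escape to longer and longer strings. For this part \citet{LPR} invoke the continuity theorem of \citet{ChuiLi}. We replace that theorem by one estimate, which shows that the escape cannot happen.

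\paragraph*{Contributions}
\begin{itemize}
\item We prove an explicit geometric decay bound, valid for all nearly optimal WFAs at once (Lemma~\ref{lem:decay}).
\item We deduce the main theorem of \citet{LPR} under its original hypotheses (Theorem~\ref{thm:main}). The proof uses no Hardy spaces, symbols, poles or perturbation of singular vectors, and it gives convergence in $\ell^1$.
\end{itemize}
The whole argument is in Section~\ref{sec:compact}. The AAK theorem is needed to state the result, and the proof uses only its uniqueness clause. To show that no difficulty is hidden there, we also prove that clause in Appendix~\ref{app:unique}.

\section{Background}

\subsection{Notation}

Sequences are indexed by $\N=\{0,1,\dots\}$. We write $\norm{\cdot}$ for the $\ell^2$ norm and for the corresponding operator (spectral) norm, and $\norm{\cdot}_1$ for the $\ell^1$ norm. Operators on $\ell^2$ are bounded and are identified with their matrices. The forward shift is $S$, and its adjoint is the backward shift $B$, given by $(By)(i)=y(i+1)$.

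The singular numbers $\sigma_0(T)\ge\sigma_1(T)\ge\cdots$ of a compact operator $T$ satisfy the Schmidt--Eckart--Young formula
\begin{equation}\label{eq:EY}
\sigma_k(T)=\min\{\norm{T-R}:\rank R\le k\}.
\end{equation}

\subsection{Hankel Matrices and WFAs}

We identify a string over a one-letter alphabet with its length. The \emph{Hankel matrix} of $g:\N\to\R$ is $H_g(i,j)=g(i+j)$. A WFA with $k$ states computes a function $g(i)=\alpha^\top A^i\beta$, where $\alpha,\beta\in\R^k$ and $A\in\R^{k\times k}$. These are exactly the functions with $\rank H_g\le k$ \citep{CP,Fliess}, so we may work with matrices throughout.

We need two facts about Hankel operators:
\begin{equation}\label{eq:facts}
BH_g=H_{Bg}=H_gS,\qquad\qquad \norm{H_g}\le\norm{g}_1 .
\end{equation}
The first holds because all three matrices have entries $g(i+j+1)$. For the second, write $H_g=\sum_m g(m)J_m$, where $J_m$ reverses the coordinates $0,\dots,m$ and annihilates the others, so that $\norm{J_m}=1$.

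\subsection{AAK Theory}

\begin{theorem}[\citealp{AAK}]\label{thm:aak}
Let $H$ be a compact Hankel operator and $k\ge0$. There is exactly one Hankel operator $G$ of rank at most $k$ with $\norm{H-G}=\sigma_k(H)$.
\end{theorem}

We call $G$ the \emph{optimal rank-$k$ approximation} of $H$.

\section{Asymptotic Optimality}

\subsection{Problem Formulation}

Let $f:\N\to\R$ be the function computed by the model, and put $H=H_f$ and $\sigma_j=\sigma_j(H)$. The \emph{truncation} $H^n$ has entries $f(i+j)$ for $i+j\le n$, and zeros elsewhere. (The superscript $n$ on $H$ and $G$ is an index.) Let $G_k$ and $G_k^n$ be the optimal rank-$k$ approximations of $H$ and $H^n$.

In the terminology of \citet{LPR}, a WFA with Hankel matrix $G_k^n$ is an \emph{asymptotically-optimal $(n,k)$-approximation} provided that $H^n\to H$ and $G_k^n\to G_k$ in operator norm.

\subsection{Assumptions}

We assume that $f\in\ell^1$, that $k\ge1$, and that $\sigma_{k-1}>\sigma_k$. Singular numbers may otherwise be repeated, and $\sigma_k$ may vanish. Put
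\[
\tau_n=\sum_{i>n}|f(i)| .
\]
For a language model $f$ is a probability distribution, and then $\tau_n=1-\sum_{i=0}^nf(i)$. By \eqref{eq:facts} we have $\norm{H-H^n}\le\tau_n\to0$. In particular, $H$ is compact.

\subsection{Compactness of the Approximations}\label{sec:compact}

We fix three constants that depend only on $f$ and $k$:
\[
\delta=\frac{\sigma_{k-1}-\sigma_k}{3},\qquad
\rho=\sqrt{1-\Bigl(\frac{\delta}{2\sigma_0}\Bigr)^2}<1,\qquad
N\ge1\ \text{ with }\ \tau_{N-1}\le\delta .
\]
The idea is that every vector in the range of a good approximation has a fixed share of its norm in the first $N$ coordinates. Shifting by $N$ deletes that share and leaves the vector in the range, so the step can be repeated.

\begin{lemma}\label{lem:decay}
Let $G=H_g$ have rank at most $k$ and satisfy $\norm{H-G}\le\sigma_k+\delta$. Then $G$ has rank exactly $k$, and
\begin{equation}\label{eq:decay}
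|g(i)|\le 2\sigma_0\,\rho^{\lfloor i/N\rfloor}\qquad\text{for all } i\in\N .
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the coordinates $0,\dots,N-1$. By \eqref{eq:facts}, $\norm{(1-P)H}=\norm{B^NH}\le\tau_{N-1}\le\delta$. Also $\norm{G}\le\sigma_0+\sigma_k+\delta\le2\sigma_0$.

Let $V$ be the span of the first $k$ singular vectors of $H$. For $x\in V$,
\begin{align*}
\norm{PGx}&\ge\norm{Hx}-\norm{(1-P)Hx}-\norm{P(H-G)x}\\
&\ge(\sigma_{k-1}-\delta-\sigma_k-\delta)\norm{x}
=\delta\norm{x}\ge\frac{\delta}{2\sigma_0}\norm{Gx}.
\end{align*}
In particular $G$ is injective on the $k$-dimensional space $V$, so $\rank G=k$ and $\ran G=GV$. The inequality therefore covers every $y\in\ran G$, and Pythagoras' theorem gives
\[
\norm{B^Ny}^2=\norm{y}^2-\norm{Py}^2\le\rho^2\norm{y}^2 .
\]
Now $\ran G$ is invariant under $B$, because $BG=GS$, and it contains the first column $g$ of $G$. Hence $\norm{B^{jN}g}\le\rho^j\norm{g}\le2\sigma_0\rho^j$ for all $j$. For $j=\lfloor i/N\rfloor$, the number $g(i)$ is a coordinate of $B^{jN}g$.
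\end{proof}

We can now prove the main theorem.

\begin{theorem}[\citealp{LPR}]\label{thm:main}
Let $f\in\ell^1$ and $\sigma_{k-1}\ne\sigma_k$. Then, for every $n$,
\begin{equation}\label{eq:error}
\sigma_k\le\norm{H-G_k^n}\le\sigma_k+2\tau_n ,
\end{equation}
where $\tau_n=1-\sum_{i=0}^nf(i)$ if $f$ is a language model. Moreover $G_k^n\to G_k$ in operator norm, so a WFA with Hankel matrix $G_k^n$ is an asymptotically-optimal $(n,k)$-approximation.
\end{theorem}

\begin{proof}
Formula \eqref{eq:EY} gives the lower bound, and it also gives $\sigma_k(H^n)\le\sigma_k+\tau_n$. Thus
\[
\norm{H-G_k^n}\le\norm{H-H^n}+\norm{H^n-G_k^n}\le\tau_n+\sigma_k(H^n)\le\sigma_k+2\tau_n .
\]

Write $G_k^n=H_{g_n}$. As soon as $2\tau_n\le\delta$, Lemma~\ref{lem:decay} bounds $|g_n|$ by a summable sequence independent of $n$. By a diagonal argument, every subsequence of $(g_n)$ has a further subsequence that converges pointwise, say to $g$. By dominated convergence it converges in $\ell^1$, so along it $G_k^n\to H_g$ in norm, by \eqref{eq:facts}.

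The limit $H_g$ has rank at most $k$, since its minors of order $k+1$ are limits of vanishing minors. By \eqref{eq:error} it satisfies $\norm{H-H_g}=\sigma_k$. Uniqueness gives $H_g=G_k$. As the limit does not depend on the subsequence, the whole sequence converges to $G_k$.
\end{proof}

\section{Error and Convergence}

The proof shows that the functions computed by the extracted automata converge in $\ell^1$. It also shows that $G_k^n$ has rank exactly $k$ whenever $6\tau_n\le\sigma_{k-1}-\sigma_k$. The convergence argument uses the truncations only through \eqref{eq:error}, so it applies more generally.

\begin{theorem}\label{thm:general}
Let $H$ be a compact Hankel operator with $\sigma_{k-1}>\sigma_k$, and let $H_g$ be its optimal rank-$k$ approximation. If $\rank H_{g_n}\le k$ and $\norm{H-H_{g_n}}\to\sigma_k$, then $\norm{g_n-g}_1\to0$.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:decay}, summability of $f$ served only to provide an $N$ with $\norm{B^NH}\le\delta$. Such an $N$ exists for every compact $H$, since the contractions $B^N$ tend to zero strongly. The last two paragraphs of the proof of Theorem~\ref{thm:main} now apply, with the hypothesis $\norm{H-H_{g_n}}\to\sigma_k$ in place of \eqref{eq:error}.
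\end{proof}

For instance, let $\widetilde H^n$ be any compact Hankel operators converging to $H$, such as truncations perturbed by vanishing noise. As in \eqref{eq:error}, their optimal approximations are within $\sigma_k+2\norm{H-\widetilde H^n}$ of $H$, and so they converge to $G_k$. This recovers the theorem of \citet{ChuiLi} for compact operators.

\section{Related Work}

Theorem~\ref{thm:main} is due to \citet{LPR}, who extended the finite-rank results of \citet{Balle}. Our derivation of \eqref{eq:error} is their triangle inequality, with \eqref{eq:EY} and \eqref{eq:facts} replacing their appeals to Nehari's theorem, an eigenvalue perturbation lemma and Cauchy interlacing. For convergence they cite \citet{ChuiLi}, whose theorem says that the optimal rank-$k$ approximation is norm-continuous at every bounded Hankel operator with $\sigma_{k-1}\neq\sigma_k$. We take this statement from \citet{LPR} and have not consulted its original proof. Truncations were studied earlier by \citet{CLW91,CLW92}, and the second of these papers obtains rates through the convergence of Schmidt pairs. \citet{HTG} prove continuity in the Wiener norm when the relevant singular number is simple. We claim no priority for the convergence statements themselves.

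The closest argument we know is that of \citet[Proposition~2 and Lemma~3]{GG}, given for an inverse spectral problem. They pass to a limit point of AAK approximations and check that the rank does not drop. They then use Kronecker's theorem to write the symbols as quotients of polynomials, and show by divisibility and a degree count that the poles stay away from the unit circle. Convergence in a Sobolev norm, and hence in operator norm, follows. Lemma~\ref{lem:decay} rests on the same principle, that full rank prevents loss of compactness. It obtains this from an explicit inequality for a single operator, with no limit and no rational function.

Two further ingredients are standard. One is that compactness and uniqueness of a minimizer imply convergence. The other, from control theory, is that a contraction which loses a fixed share of its energy in a fixed time is exponentially stable. Our contribution is the observation that the singular value gap supplies this share, uniformly over all nearly optimal approximations.

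\section{Conclusion}

The asymptotic optimality of the extracted automata follows from one decay estimate and dominated convergence. The estimate depends only on $\sigma_0$, on the gap $\sigma_{k-1}-\sigma_k$, and on a length beyond which the model has little mass. Like the original theorem, our argument gives a rate for the error $\norm{H-G_k^n}$ but none for the distance $\norm{G_k^n-G_k}$.

\appendix

\section{Example}

This example, similar to Remark~1 of \citet{GG}, shows how weight escapes when there is no gap. Let $f$ put all its mass on the string of length one. Then $H=J_1$, $\sigma_0=\sigma_1=1$ and $G_1=0$. For $0<a<1$ let $v_a=\sqrt{1-a^2}\,(1,a,a^2,\dots)^\top$. The operator $R_a=v_av_a^\top$ is Hankel, of rank one and norm one.

Let $w_a$ be $v_a$ with its first two coordinates set to zero. The operator $H-w_aw_a^\top$ is block diagonal and has norm one, and $\norm{v_a-w_a}^2=1-a^4$. Hence $\norm{H-R_a}\to\sigma_1$ as $a\to1$, while $\norm{R_a-G_1}=1$. So the gap cannot be dropped from Theorem~\ref{thm:general}.

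\section{Proof of Uniqueness}\label{app:unique}

In Theorem~\ref{thm:main} the operators $G_k^n$ are given, and the proof constructs $G_k$ as a limit. It thus uses only the following case of Theorem~\ref{thm:aak}, which we prove for completeness. The first step and the device of dividing by a Blaschke factor are classical in AAK theory; see \citet[Chapter~4]{Peller}.

\begin{lemma}
Let $H$ be a compact Hankel operator with $\sigma_{k-1}>\sigma_k$. If $G,G'$ are Hankel operators of rank at most $k$ with $\norm{H-G}=\norm{H-G'}=\sigma_k$, then $G=G'$.
\end{lemma}

\begin{proof}
We let the matrices act on complex sequences, which does not change their norms, and write $\hat x(z)=\sum_ix(i)z^i$ for $|z|<1$. Put $E=H-G$, $E'=H-G'$ and
\[
W=\{x\ne0:\ Ex=E'x,\ \ \norm{Ex}=\sigma_k\norm{x}\}.
\]
Let $\xi_0,\dots,\xi_k$ be orthonormal singular vectors of $H$ for $\sigma_0,\dots,\sigma_k$. Their span contains a unit vector $x$ with $Gx=0$. Then $\norm{Hx}=\norm{Ex}\le\sigma_k$, and the gap forces $x$ to be a multiple of $\xi_k$. So $G\xi_k=0$, and likewise $G'\xi_k=0$. Hence $\xi_k\in W$.

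Suppose that $D=E-E'\neq0$. Its range is finite-dimensional and $B$-invariant, so it contains an eigenvector of $B$. After scaling, this is $Dy=(1,a,a^2,\dots)^\top$ for some $y\in\ell^2$ and $|a|<1$. Since $D^\top=D$, every $x\in W$ satisfies $\hat x(a)=x^\top Dy=(Dx)^\top y=0$. Choose $x\in W$ for which this zero has least order.

Expanding the squares shows that $\norm{(S-a)u}=\norm{(1-\bar aS)u}$ for all $u$. Hence $T_a=(S-a)(1-\bar aS)^{-1}$ is an isometry, and so is $T_{\bar a}$. Since $\hat x(a)=0$, we have $x=(S-a)u$ with $u=(1-aB)^{-1}Bx$. Thus $x=T_av$, where $v=(1-\bar aS)u$. From $ES=BE$ we get $ET_a=T_{\bar a}^*E$, so
\[
\sigma_k\norm{v}=\norm{Ex}=\norm{T_{\bar a}^*Ev}\le\norm{Ev}\le\sigma_k\norm{v}.
\]
Equality holds throughout, so the orthogonal projection $T_{\bar a}T_{\bar a}^*$ fixes $Ev$. That is, $Ev=T_{\bar a}Ex$. In the same way $E'v=T_{\bar a}E'x$, and therefore $v\in W$. But $\hat v(z)=\frac{1-\bar az}{z-a}\,\hat x(z)$ vanishes at $a$ to lower order than $\hat x$, a contradiction.
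\end{proof}

\end{document}
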